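# Associativity of composition and local conditioning in Dempster–Shafer theory of evidence

Claude

*Autonomous unpublished manuscript*

**Keywords:** Composition operator, Associativity, Dempster's rule, Decomposable model, Local computations, Computational complexity

## Abstract

The operator of composition assembles multidimensional basic assignments from low-dimensional ones, but it is not associative. Jiroušek found a sufficient condition for associativity and used it to condition decomposable models locally on a value of positive belief. He left open the case of a value that has only positive plausibility.

This paper gives a necessary and sufficient condition for associativity of three arbitrary basic assignments on finite frames. It then treats the open case by Dempster's conditioning. When each focal element is kept together with its part that survives the evidence, the controlled associative law holds under positive plausibility. Evidence in any number of cliques can be propagated locally as well. Across a separator with $s$ configurations, a continuous one-way message for one observation needs exactly $3^s-2^s-1$ real numbers in the worst case. For models given by lists of focal elements, conditional plausibilities are #P-hard to compute but have a fully polynomial randomised approximation scheme.

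## 1. Introduction

A basic assignment of Dempster–Shafer theory [5,17] is a function of sets, so a multidimensional one can be handled only if it is built from small pieces. One way of building it uses the operator of composition $\triangleright$ of Jiroušek, Vejnarová and Daniel [12]. In [8], Jiroušek adapted the local computations of Lauritzen and Spiegelhalter [14] to decomposable models built in this way. His main theorem, *controlled associativity*, concerns basic assignments $m_1,m_2,m_3$ for groups of variables $K_1,K_2,K_3$. It says that

$$(m_1\triangleright m_2)\triangleright m_3=m_1\triangleright(m_2\triangleright m_3)\tag{1}$$

if $K_2\supseteq K_1\cap K_3$ and every focal element of $m_1^{\downarrow K_1\cap K_2}$ is focal for $m_2^{\downarrow K_1\cap K_2}$. Because of the second hypothesis, his procedure accepts an observation $X_i=a$ only if $Bel(X_i=a)>0$. The conclusions of [8] ask for a procedure that needs only $Pl(X_i=a)>0$.

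For probability measures, either of the inclusions $K_2\supseteq K_1\cap K_3$ and $K_1\supseteq K_2\cap K_3$ gives (1) when the compositions are defined [7]. Malvestuto [15] studied bracketed expressions over semifields, again where they are defined. Jiroušek and Shenoy [10,11] developed composition and local conditioning in valuation-based systems. There, one combination rule both builds the model and enters the evidence, and Dempster's rule leads to an operator different from $\triangleright$ (see [9]). Vejnarová [21] examined conditioning in the related evidential networks. To our knowledge, these works neither characterise (1) for basic assignments nor give a local computation of Dempster's conditionals of a general decomposable model built by $\triangleright$.

Section 2 removes both hypotheses of controlled associativity and determines exactly when (1) holds (Theorem 1). Section 3 turns to the open question. If $Bel(X_i=a)=0$, the conditional of [8] says nothing about the other variables, so we use Dempster's conditioning instead. We show that no redefinition of $\triangleright$ on conflicting arguments that preserves the first marginal is associative under the plausibility condition. An associative law does hold for distributions of *pairs* of sets, and it contains controlled associativity as a special case (Theorem 2). Section 4 derives the local procedures (Theorem 3), and Section 5 determines their cost (Theorems 4 and 5).

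### 1.1. Notation

Variables $X_i$, $i\in N$, take values in finite sets $\mathbf X_i$ with at least two elements. For $K\subseteq N$ let $\mathbf X_K$ be the product of the $\mathbf X_i$, $i\in K$. The set $\mathbf X_\emptyset$ has one point. Projections of points and sets are written $x^{\downarrow K}$ and $A^{\downarrow K}$. The *join* of $A\subseteq\mathbf X_K$ and $D\subseteq \mathbf X_L$ is

$$A\bowtie D=\{x\in\mathbf X_{K\cup L}:x^{\downarrow K}\in A,\ x^{\downarrow L}\in D\}.$$

It is commutative and associative. Two further properties follow directly from the definition:

$$A^{\downarrow K\cap L}\subseteq D^{\downarrow K\cap L}\ \Longrightarrow\ (A\bowtie D)^{\downarrow K}=A,\tag{2}$$

$$K\cap L\subseteq M\subseteq K\cup L\ \Longrightarrow\ (A\bowtie D)^{\downarrow M}=A^{\downarrow K\cap M}\bowtie D^{\downarrow L\cap M}.\tag{3}$$

### 1.2. Basic assignments

As in [5], we treat a *basic assignment* $m$ on $\mathbf X_K$ as the distribution of a random nonempty set $A\subseteq\mathbf X_K$, and write $A\sim m$. Sets of positive mass are *focal*. The marginal $m^{\downarrow S}$ is the distribution of $A^{\downarrow S}$. The belief $Bel(H)$, plausibility $Pl(H)$ and commonality $Q(H)$ are the probabilities of $A\subseteq H$, $A\cap H\ne\emptyset$ and $A\supseteq H$, respectively.

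We write $m\ll m'$ if every focal element of $m$ is focal for $m'$. The assignment with the single focal element $A$ is denoted $\delta_A$, and $\delta_{\mathbf X_K}$ is called *vacuous*.

Let $A\sim m$ and $D\sim m'$ be independent. *Dempster's combination* $m\oplus m'$ is the distribution of $A\bowtie D$ given that this set is nonempty. Dempster's conditional of $m$ given $X_i=a$ is $\delta_{\{a\}}\oplus m$. It exists if and only if $Pl(X_i=a)>0$.

### 1.3. Operator of composition

For $m$ on $\mathbf X_L$, $S\subseteq L$ and nonempty $F\subseteq\mathbf X_S$, put

$$m(D\mid F)=\begin{cases}m(D)/m^{\downarrow S}(F)&\text{if } m^{\downarrow S}(F)>0\text{ and }D^{\downarrow S}=F,\\ 1&\text{if } m^{\downarrow S}(F)=0\text{ and }D=F\times\mathbf X_{L\setminus S},\\ 0&\text{otherwise.}\end{cases}$$

This is a distribution on sets whose projection is $F$. We call $m$ *vacuous over* $F$ if $m(F\times\mathbf X_{L\setminus S}\mid F)=1$. Equivalently, no focal element other than this cylinder projects onto $F$.

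**Definition 1** (Operator of composition [12]). For $m_1$ on $\mathbf X_K$ and $m_2$ on $\mathbf X_L$, where $K,L\neq\emptyset$, the *composition* $m_1\triangleright m_2$ is the distribution of $A\bowtie D$, where $A\sim m_1$ and then $D\sim m_2(\cdot\mid A^{\downarrow K\cap L})$.

By (2), $A$ and $D$ are the projections of $A\bowtie D$. Hence this agrees with the three-case formula in [8,12], and $(m_1\triangleright m_2)^{\downarrow K}=m_1$. Expressions without brackets are evaluated from the left.

**Proposition 1** (Two-step drawing). *Let $m$ be on $\mathbf X_L$, $I\subseteq J\subseteq L$ and $\emptyset\ne F\subseteq\mathbf X_I$. If $E\sim m^{\downarrow J}(\cdot\mid F)$ and then $D\sim m(\cdot\mid E)$, then $D\sim m(\cdot\mid F)$.*

**Proof.** If $F$ is focal for $m^{\downarrow I}$, this is the chain rule. Otherwise $E=F\times\mathbf X_{J\setminus I}$. This set is not focal for $m^{\downarrow J}$, so $D=F\times\mathbf X_{L\setminus I}$. □

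## 2. Characterisation of associativity

Let $m_1,m_2,m_3$ be basic assignments on $\mathbf X_{K_1},\mathbf X_{K_2},\mathbf X_{K_3}$, and let $m_{23}=m_2\triangleright m_3$. The four compositions in (1) act across the sets

$$S=K_1\cap K_2,\qquad T=K_1\cap(K_2\cup K_3),\qquad I=K_2\cap K_3,\qquad J=K_3\cap(K_1\cup K_2).$$

With $R=(K_1\cap K_3)\setminus K_2$ we have $T=S\cup R$ and $J=I\cup R$.

For nonempty $F\subseteq\mathbf X_T$, let $\mathcal B(F)$ be the family of focal elements $B$ of $m_2$ with $B^{\downarrow S}=F^{\downarrow S}$. For $B\in\mathcal B(F)$ let

$$\mathcal E(B,F)=\{E\subseteq\mathbf X_J:\ m_3^{\downarrow J}(E\mid B^{\downarrow I})>0,\ (B\bowtie E)^{\downarrow T}=F\}.$$

**Theorem 1** (Criterion of associativity). *Equality (1) holds if and only if every focal element $F$ of $m_1^{\downarrow T}$ meets one of the following conditions.*

*[i] The family $\mathcal B(F)$ is nonempty. For each $B\in\mathcal B(F)$, the family $\mathcal E(B,F)$ has exactly one member $E_B$, and $B\bowtie E_B=B\bowtie F$. The number $m_3^{\downarrow J}(E_B\mid B^{\downarrow I})$ is the same for all these $B$.*

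*[ii] The set $F$ is not focal for $m_{23}^{\downarrow T}$, $m_2$ is vacuous over $F^{\downarrow S}$, and $m_3$ is vacuous over $F^{\downarrow K_1\cap K_3}\times\mathbf X_{J\setminus K_1}$.*

**Proof.** Draw $A\sim m_1$ and let $F=A^{\downarrow T}$. By (3), $(A\bowtie B)^{\downarrow T\cup K_2}=F\bowtie B$ for any $B\subseteq\mathbf X_{K_2}$, and $J\subseteq T\cup K_2$. So the left side of (1) is the distribution of $A\bowtie G$, where

$$B\sim m_2(\cdot\mid F^{\downarrow S}),\qquad H=F\bowtie B,\qquad D\sim m_3(\cdot\mid H^{\downarrow J}),\qquad G=H\bowtie D.\tag{4}$$

Denote the distribution of this $G$ by $P_F$. The right side of (1) is the distribution of $A\bowtie G$ with $G\sim m_{23}(\cdot\mid F)$. In both cases $G^{\downarrow T}=F$, so $A$ and $G$ are projections of $A\bowtie G$. Therefore (1) holds if and only if

$$P_F=m_{23}(\cdot\mid F)\tag{5}$$

for every focal element $F$ of $m_1^{\downarrow T}$.

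By Proposition 1, $m_{23}$ is the distribution of $H\bowtie D$, where

$$B\sim m_2,\qquad E\sim m_3^{\downarrow J}(\cdot\mid B^{\downarrow I}),\qquad H=B\bowtie E,\qquad D\sim m_3(\cdot\mid H^{\downarrow J}).\tag{6}$$

In both (4) and (6), $H$ is the projection of $H\bowtie D$ to $T\cup K_2$. In particular, $F$ is focal for $m_{23}^{\downarrow T}$ exactly when $\mathcal E(B,F)\neq\emptyset$ for some $B\in\mathcal B(F)$. We distinguish two cases.

**A.** *$F$ is not focal for $m_{23}^{\downarrow T}$.* Then [i] fails, and (5) says that $G=F\times\mathbf X_{(K_2\cup K_3)\setminus K_1}$ with probability one in (4). Since $B$ and $D$ are projections of $G$, and $G=F\bowtie B\bowtie D$, this is equivalent to

$$B=F^{\downarrow S}\times\mathbf X_{K_2\setminus K_1}\quad\text{and}\quad D=F^{\downarrow K_1\cap K_3}\times\mathbf X_{K_3\setminus K_1}$$

with probability one. For this $B$ we have $H^{\downarrow J}=F^{\downarrow K_1\cap K_3}\times\mathbf X_{J\setminus K_1}$. Thus (5) is equivalent to [ii].

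**B.** *$F$ is focal for $m_{23}^{\downarrow T}$.* Then [ii] fails, and $m_{23}(\cdot\mid F)$ arises from (6) by conditioning on $H^{\downarrow T}=F$. The set $D$ is drawn from $H$ in the same way in (4) and (6). So (5) holds if and only if the two distributions of $H$ agree. The first gives

$$\text{mass }\ \frac{m_2(B)}{m_2^{\downarrow S}(F^{\downarrow S})}\ \text{ to }B\bowtie F,\qquad B\in\mathcal B(F),$$

and the second gives

$$\text{mass }\ \frac{m_2(B)\,m_3^{\downarrow J}(E\mid B^{\downarrow I})}{m_{23}^{\downarrow T}(F)}\ \text{ to }B\bowtie E,\qquad B\in\mathcal B(F),\ E\in\mathcal E(B,F).$$

Each of these sets has projection $B$ to $K_2$, and $B\bowtie E$ has projection $E$ to $J$. Hence agreement forces $\mathcal E(B,F)=\{E_B\}$ with $B\bowtie E_B=B\bowtie F$, and

$$m_3^{\downarrow J}(E_B\mid B^{\downarrow I})=m_{23}^{\downarrow T}(F)\big/m_2^{\downarrow S}(F^{\downarrow S}).$$

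This is [i]. Conversely, under [i] the two distributions are carried by the same sets and are proportional, so they agree. □

The criterion is particularly simple under the two inclusions known from probability theory.

**Proposition 2** (Two special cases).

1. *If $K_2\supseteq K_1\cap K_3$, then (1) holds if and only if $m_3$ is vacuous over $F^{\downarrow K_1\cap K_3}\times\mathbf X_{I\setminus K_1}$ for each $F$ that is focal for $m_1^{\downarrow S}$ but not for $m_2^{\downarrow S}$.*
2. *If $K_1\supseteq K_2\cap K_3$, then (1) holds if and only if $m_2$ is vacuous over $F^{\downarrow S}$ and $m_3$ is vacuous over $F^{\downarrow J}$ for each $F$ that is focal for $m_1^{\downarrow T}$ but not for $m_{23}^{\downarrow T}$.*

**Proof.** In the first case $T=S$ and $J=I$, so $\mathcal E(B,F)=\{B^{\downarrow I}\}$ with weight 1. Thus [i] holds exactly when $F$ is focal for $m_2^{\downarrow S}=m_{23}^{\downarrow T}$. If it is not focal, $m_2$ is automatically vacuous over $F$, and only the last requirement of [ii] remains.

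In the second case $J=K_1\cap K_3$, $T=S\cup J$ and $I=S\cap J$. For $B\in\mathcal B(F)$ we have $B^{\downarrow I}=F^{\downarrow I}$ and, by (3), $(B\bowtie E)^{\downarrow T}=F^{\downarrow S}\bowtie E$. So $\mathcal E(B,F)$ is either empty or $\{F^{\downarrow J}\}$. Neither this alternative nor the weight depends on $B$. When the family is nonempty, $F=F^{\downarrow S}\bowtie F^{\downarrow J}$, and hence $B\bowtie F=B\bowtie F^{\downarrow J}$. Thus every focal element of $m_{23}^{\downarrow T}$ meets [i], and for the other sets we read off [ii]. □

Controlled associativity is the instance of part 1 in which there is no such $F$.

**Example:** Let $K_1=\{1,2\}$, $K_2=\{1,3\}$ and $K_3=\{2\}$, with $\mathbf X_i=\{a_i,\bar a_i\}$. Let every nonempty set be focal for $m_2$ and $m_3$, and let $m_1=\delta_F$ with $F=\{(a_1,a_2),(\bar a_1,\bar a_2)\}$. All focal elements of $m_{23}^{\downarrow\{1,2\}}$ are product sets, and $F$ is not one. Since $m_2$ is not vacuous over $\mathbf X_1$, equality (1) fails. So, in contrast with probability theory, $K_1\supseteq K_2\cap K_3$ is not sufficient even when $m_2$ and $m_3$ have full support.

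We can now list all the associative laws whose hypotheses involve only the index sets, or only these sets and the relation $m_1^{\downarrow T}\ll m_{23}^{\downarrow T}$.

**Proposition 3** (Admissible index sets). *Fix nonempty $K_1,K_2,K_3$.*

1. *Equality (1) holds for all triples with $m_1^{\downarrow T}\ll m_{23}^{\downarrow T}$ if and only if $K_2\supseteq K_1\cap K_3$ or $K_1\supseteq K_2\cap K_3$.*
2. *Equality (1) holds for all triples if and only if $T=\emptyset$, or $K_3\subseteq K_2$, or $K_2\cup K_3\subseteq K_1$.*

**Proof.** *Part 1.* Sufficiency follows from Proposition 2. If both inclusions fail, then $J\setminus I$ and $J\setminus T$ are nonempty. Let $m_1,m_2$ be vacuous, and let every nonempty set be focal for $m_3$. For any $z\in\mathbf X_J$, both $\mathbf X_J$ and $\mathbf X_J\setminus\{z\}$ belong to $\mathcal E(\mathbf X_{K_2},\mathbf X_T)$. So $\mathbf X_T$ is focal for $m_{23}^{\downarrow T}$ and meets neither [i] nor [ii].

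*Part 2.* If $T=\emptyset$ or $K_3\subseteq K_2$, use Proposition 2(1). If $K_2\cup K_3\subseteq K_1$, both sides equal $m_1$. Now suppose that none of the three conditions holds.

Assume first that $S\ne\emptyset$ and $K_3\not\subseteq K_1\cup K_2$. Concentrate $m_1$ and $m_2$ on singletons with different projections to $S$, and let every nonempty set be focal for $m_3$. Then $\mathcal B(F)=\emptyset$, and $m_3$ is vacuous over no subset of $\mathbf X_J$. So (1) fails.

Assume next that $R\ne\emptyset$ and $K_2\not\subseteq K_1$. Take $x,z\in\mathbf X_N$ that differ exactly on $R$. Concentrate $m_1,m_2,m_3$ on $\{x^{\downarrow K_1}\}$, $\{x^{\downarrow K_2}\}$, $\{z^{\downarrow K_3}\}$. Then $F=\{x^{\downarrow T}\}$ is not focal for $m_{23}^{\downarrow T}$, and $m_2$ is not vacuous over $F^{\downarrow S}$. Again (1) fails.

One of these two situations must occur. If $R=\emptyset$, then $S=T\neq\emptyset$, and $K_3\not\subseteq K_2$ gives the first. If $R\ne\emptyset$ and the second does not occur, then $S=K_2\neq\emptyset$ and $K_3\not\subseteq K_1$, which gives the first. □

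## 3. Associativity under positive plausibility

When $Bel(X_i=a)=0$, the only focal element of $\delta_{\{a\}}\triangleright m$ is the cylinder over $\{a\}$, so the model is ignored. One might hope to obtain both a useful conditional and associativity by redefining the operator on such conflicting arguments. This is impossible.

**Proposition 4** (No repair of the operator). *Let $\blacktriangleright$ assign to basic assignments $m$ on $\mathbf X_K$ and $m'$ on $\mathbf X_L$ a basic assignment on $\mathbf X_{K\cup L}$ with marginal $m$. Suppose it agrees with $\triangleright$ whenever $m^{\downarrow K\cap L}\ll m'^{\downarrow K\cap L}$. Then $\blacktriangleright$ violates (1) for some triple with $K_2\supseteq K_1\cap K_3$ and $m_1=\delta_{\{a\}}$, where $a$ has plausibility 1 under $m_2$.*

**Proof.** Let $K_1=K_2=\{1\}$, $K_3=\{1,2\}$, and let $m_2$ be vacuous. For $z\in\mathbf X_2$, let $m_3^z$ give mass $\frac12$ to each of $\mathbf X_{\{1,2\}}$ and $\{(a,z)\}$. Then $m_1\blacktriangleright m_2=m_1$, so the left side of (1) is $\delta_{\{(a,z)\}}$. But $m_2\blacktriangleright m_3^z$ is vacuous, so the right side does not depend on $z$. □

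Evidence shrinks a focal element, whereas the next composition has to be matched with the element as it was before shrinking. We therefore keep both sets.

**Definition 2** (Marked assignment). A *marked assignment* $\mu$ on $\mathbf X_K$ is a distribution of pairs $(A,A')$ with $A'\subseteq A\subseteq\mathbf X_K$ and $A\ne\emptyset$. Its marginals are obtained by projecting both sets. Its *posterior* is the distribution of $A'$ given $A'\neq\emptyset$. For $m$ on $\mathbf X_L$, the composition $\mu\triangleright m$ is the distribution of

$$(A\bowtie D,\ A'\bowtie D),\qquad (A,A')\sim\mu,\quad D\sim m(\cdot\mid A^{\downarrow K\cap L}).$$

From (2) and (3) we get

$$(\mu\triangleright m)^{\downarrow K}=\mu,\qquad(\mu\triangleright m)^{\downarrow L}=\mu^{\downarrow K\cap L}\triangleright m.\tag{7}$$

Taking posteriors commutes with marginalisation, because a set is empty exactly when its projection is.

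**Definition 3** (Link). Let $m$ be on $\mathbf X_L$ and $S=K\cap L$. A *link* from $\mathbf X_K$ to $m$ is a distribution $\lambda$ of pairs $(A,F)$, where $\emptyset\ne A\subseteq\mathbf X_K$ and $F$ is focal for $m^{\downarrow S}$. The marked assignment $\lambda*m$ is the distribution of

$$(B\times\mathbf X_{K\setminus L},\ A\bowtie B),\qquad(A,F)\sim\lambda,\quad B\sim m(\cdot\mid F).$$

A basic assignment $m_1$ on $\mathbf X_K$ gives rise to three links. In each of them $A\sim m_1$. Below, $Pl$ refers to $m^{\downarrow S}$.

- The *diagonal link* takes $F=A^{\downarrow S}$. It exists if and only if $m_1^{\downarrow S}\ll m^{\downarrow S}$. The posterior of $\lambda*m$ is $m_1\triangleright m$.
- The *product link* draws $F\sim m^{\downarrow S}$ independently of $A$. The posterior is $m_1\oplus m$. It exists if $Pl(A^{\downarrow S})>0$ for some focal $A$.
- The *mixed link* takes $F=A^{\downarrow S}$ when this set is focal for $m^{\downarrow S}$. Otherwise it draws $F\sim m^{\downarrow S}$ given $F\cap A^{\downarrow S}\neq\emptyset$. It exists if $Pl(A^{\downarrow S})>0$ for every focal $A$. The posterior is $m_1\triangleright m$ with each vacuous extension replaced by Dempster's conditioning, in the manner of the Jeffrey-like rules of [6].

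**Theorem 2** (Controlled associativity for links). *Let $K_2\supseteq K_1\cap K_3$, and let $m_2,m_3$ be arbitrary. The links from $\mathbf X_{K_1}$ to $m_2$ and to $m_2\triangleright m_3$ are the same, and each of them satisfies*

$$(\lambda*m_2)\triangleright m_3=\lambda*(m_2\triangleright m_3).\tag{8}$$

*In particular, suppose that some focal element of $m_1^{\downarrow S}$ has positive plausibility under $m_2^{\downarrow S}$, and let $\lambda$ be the product link. Then $m_1\oplus(m_2\triangleright m_3)$ is the posterior of $(\lambda*m_2)\triangleright m_3$.*

**Proof.** Here $T=S$, $J=I$ and $m_{23}^{\downarrow S}=m_2^{\downarrow S}$. So the two families of links coincide, and so do the three particular links of $m_1$.

Let $(A,F)\sim\lambda$, then $B\sim m_2(\cdot\mid F)$, and then $D\sim m_3(\cdot\mid B^{\downarrow I})$. Since $F$ is focal for $m_2^{\downarrow S}$, the distribution of $B\bowtie D$ given $(A,F)$ is $m_{23}(\cdot\mid F)$. Also $K_1\setminus(K_2\cup K_3)=K_1\setminus K_2$. Hence the right side of (8) is the distribution of

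$$\big((B\bowtie D)\times\mathbf X_{K_1\setminus K_2},\ A\bowtie B\bowtie D\big).$$

The left side has the same description, because $(B\times\mathbf X_{K_1\setminus K_2})^{\downarrow J}=B^{\downarrow I}$. The last assertion follows by taking posteriors. □

**Remark 1.** For the diagonal link, $(A\bowtie B)^{\downarrow I}=B^{\downarrow I}$. The posteriors of the two sides of (8) are then the two sides of (1), and we recover the theorem of [8]. The mixed link equals the diagonal one under the hypothesis of that theorem, but it needs only positive plausibility of the focal elements of $m_1^{\downarrow S}$. For $m_1=\delta_{\{a\}}$ it gives the conditional of [8] when $Bel(X_i=a)>0$, and Dempster's conditional when $Bel(X_i=a)=0<Pl(X_i=a)$.

## 4. Local computations

### 4.1. Decomposable models

Let $K_1,\dots,K_r$ be sets, called *cliques*, none of which contains another. Assume the running intersection property: for each $k\ge2$ there is $p(k)<k$ with

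$$S_k=K_k\cap(K_1\cup\dots\cup K_{k-1})\subseteq K_{p(k)}.$$

A basic assignment $m$ is *decomposable* if $m=m_1\triangleright\dots\triangleright m_r$, where $m_k=m^{\downarrow K_k}$ [8].

The edges $\{k,p(k)\}$ form a join tree [2]. That is, the variables occurring on both sides of an edge $\{k,l\}$ are exactly those of the *separator* $S_{kl}=K_k\cap K_l$. We write $j\sim k$ for neighbours.

By Definition 1, $m$ is the distribution of $A_1\bowtie\dots\bowtie A_r$, where $A_1\sim m_1$ and $A_k\sim m_k(\cdot\mid A_{p(k)}^{\downarrow S_k})$. A family of focal elements whose projections agree on all separators has probability

$$\prod_k m_k(A_k)\Big/\prod_{\{k,l\}}m^{\downarrow S_{kl}}\big(A_k^{\downarrow S_{kl}}\big),\tag{9}$$

where the second product is over the edges. All other families have probability zero. Formula (9) does not mention the root, so the sets can be generated outwards from any node. In particular, any clique can be put first.

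### 4.2. Evidence in one clique

**Proposition 5** (Propagation from one clique). *Let $m$ be decomposable, $K_0\subseteq K_1$, and let $\lambda$ be a link from $\mathbf X_{K_0}$ to $m_1$. Put*

$$\mu_1=\lambda*m_1,\qquad\mu_k=\mu_{p(k)}^{\downarrow S_k}\triangleright m_k\quad(k=2,\dots,r).$$

*Then $\mu_k=(\lambda*m)^{\downarrow K_k}$ for every $k$. In particular, let $i\in K_1$ and $Pl(X_i=a)>0$, and take the product link of $\delta_{\{a\}}$. Then the posterior of $\mu_k$ is $(\delta_{\{a\}}\oplus m)^{\downarrow K_k}$.*

**Proof.** Applying Theorem 2 repeatedly gives $\lambda*m=\mu_1\triangleright m_2\triangleright\dots\triangleright m_r$. By the first identity in (7), the factors after $m_k$ do not affect the marginal on $K_k$. By the second identity and induction on $k$, this marginal is $\mu_{p(k)}^{\downarrow S_k}\triangleright m_k$. □

This is the recursion of [8] run on marked assignments, and it works under the plausibility condition requested there.

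**Example:** Take binary variables and $m=m_1\triangleright m_2$, with the following focal elements.

| Focal element of $m_1$ | Mass | Focal element of $m_2$ | Mass |
|---|---|---|---|
| $\{(a_1,a_2),(\bar a_1,\bar a_2)\}$ | $1/4$ | $\{(a_2,a_3),(\bar a_2,\bar a_3)\}$ | $1/2$ |
| $\{\bar a_1\}\times\mathbf X_2$ | $1/4$ | $\{(a_2,\bar a_3)\}$ | $1/2$ |
| $\mathbf X_1\times\{a_2\}$ | $1/2$ | | |

The value $a_1$ has belief $0$ and plausibility $\frac34$. After it is observed, $\mu_1^{\downarrow\{2\}}$ gives masses $\frac14,\frac14,\frac12$ to $(\mathbf X_2,\{a_2\})$, $(\mathbf X_2,\emptyset)$ and $(\{a_2\},\{a_2\})$. Composition with $m_2$ yields posterior masses $\frac13$ for $\{a_3\}$ and $\frac23$ for $\{\bar a_3\}$.

The posterior of $X_2$ alone is $\delta_{\{a_2\}}$, and passing it on gives wrong answers. Composing it with $m_2$ gives masses $0$ and $1$. Combining it with $m_2$ by Dempster's rule gives $\frac12$ and $\frac12$.

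### 4.3. Evidence in many cliques

Now let $e_k$ be an arbitrary basic assignment on $\mathbf X_{K_k}$, vacuous if clique $k$ has no evidence. Let $Q_k$ be its commonality function. The procedure below applies Yannakakis' semijoin reduction [22] to random sets, with the message schedule of Shenoy and Shafer [18]. Propagating the distribution of a finite boundary state along a tree is also familiar from probabilistic databases [3].

A message $M_{k\to l}(B,B')$ is indexed by a focal element $B$ of $m^{\downarrow S_{kl}}$ and a set $B'\subseteq B$. Let $l$ be a neighbour of $k$ or the dummy index $0$. For $A$ focal for $m_k$ and $A'\subseteq A$, define

$$g_{k,l}(A,A')=\sum_{A'\subseteq H\subseteq A}(-1)^{|H\setminus A'|}\,Q_k(H)\prod_{j\sim k,\ j\ne l}\ \sum_{G\supseteq H^{\downarrow S_{jk}}}M_{j\to k}\big(A^{\downarrow S_{jk}},G\big).\tag{10}$$

For $l\sim k$, define

$$M_{k\to l}(B,B')=\sum_A m_k(A\mid B)\sum_{A'\subseteq A:\ A'^{\downarrow S_{kl}}=B'}g_{k,l}(A,A').\tag{11}$$

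The recursion starts at the leaves, where the product is empty. Finally, put

$$h_k(A')=\sum_{A\supseteq A'}m_k(A)\,g_{k,0}(A,A').$$

**Theorem 3** (Local combination with evidence). *Let $m$ be decomposable. For every $k$, the combination $m\oplus e_1\oplus\dots\oplus e_r$ exists if and only if $h_k(\emptyset)<1$. In that case*

$$(m\oplus e_1\oplus\dots\oplus e_r)^{\downarrow K_k}(A')=\frac{h_k(A')}{1-h_k(\emptyset)}\qquad(A'\ne\emptyset).$$

*Let $n_k=|\mathbf X_{K_k}|$, and let $d_k$ be the degree of node $k$. All these marginals are obtained with $O\big(\sum_k(d_k+1)(d_k+n_k)3^{n_k}\big)$ arithmetic operations, storing $O\big(\sum_k2^{n_k}\big)$ numbers.*

**Proof.** Draw $(A_1,\dots,A_r)$ from (9). Draw $E_k\sim e_k$ independently of these sets and of each other. The combination is the distribution of

$$C=(A_1\cap E_1)\bowtie\dots\bowtie(A_r\cap E_r)$$

given $C\neq\emptyset$.

For an edge $\{k,l\}$, join the sets $A_j\cap E_j$ over all nodes $j$ on the side of $k$, and let $W_{k\to l}$ be the projection of this join to $S_{kl}$. For $l\sim k$ or $l=0$, put

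$$U_{k,l}=\{x\in A_k\cap E_k:\ x^{\downarrow S_{jk}}\in W_{j\to k}\text{ for all }j\sim k,\ j\ne l\}.$$

Different branches at $k$ share only variables of $K_k$, and the branch through $j$ meets $K_k$ in $S_{jk}$. So a point of $\mathbf X_{K_k}$ can be extended into each branch separately. This gives

$$W_{k\to l}=U_{k,l}^{\downarrow S_{kl}},\qquad C^{\downarrow K_k}=U_{k,0}.$$

We claim that $M_{k\to l}(B,\cdot)$ is the distribution of $W_{k\to l}$ given $A_k^{\downarrow S_{kl}}=B$. We use induction on the number of nodes on the side of $k$.

Generate (9) outwards from $k$. Given $A_k=A$, the sets $E_k$ and $W_{j\to k}$, $j\sim k$, are independent. The distribution of $W_{j\to k}$ depends only on $A^{\downarrow S_{jk}}$, and for $j\ne l$ it is $M_{j\to k}(A^{\downarrow S_{jk}},\cdot)$ by induction.

For $H\subseteq A$, we have $H\subseteq U_{k,l}$ exactly when $H\subseteq E_k$ and $H^{\downarrow S_{jk}}\subseteq W_{j\to k}$ for all $j\sim k$, $j\ne l$. The probability of this event is the term of (10) without its sign. By Möbius inversion, $g_{k,l}(A,\cdot)$ is the distribution of $U_{k,l}$ given $A_k=A$. Formula (11) now proves the claim.

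The same argument with $l=0$ shows that $h_k$ is the distribution of $C^{\downarrow K_k}$. This proves the formula for the marginals.

For the cost, recall that the fast Möbius transform [13] computes all superset sums on a $t$-element set, or inverts them, in $O(t2^t)$ operations. Use it once for $Q_k$ and once for each row of each incoming message. Then, for fixed $l$ and $A$, all values in (10) and their contributions to (11) or $h_k$ take $O((d_k+|A|)2^{|A|})$ operations. Since $\sum_A2^{|A|}\le3^{n_k}$, the time bound follows.

The sets $A$ can be processed one at a time in an array of size $2^{n_k}$. A separator is a proper subset of each adjacent clique, so a message at $k$ has at most $3^{n_k/2}<2^{n_k}$ entries. Charging each edge to its endpoint farther from the root gives the storage bound. □

**Remark 2.** The storage is within a constant factor of the size of the full clique tables. This meets, up to that factor, the requirement for locality stated in [8].

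## 5. Computational complexity

### 5.1. Size of messages

A basic assignment on $s$ points has $2^s-2$ free parameters, while our messages have about $3^s$ entries. We show that this increase cannot be avoided, even if the prior marginal of the separator is fixed in advance.

Let $\mathbf X_1=\{a,\bar a\}$, $|\mathbf X_2|=s$ and $\mathbf X_3=\{c,\bar c\}$. Let $u$ give mass $\eta=1/(2^s-1)$ to every nonempty subset of $\mathbf X_2$. Let $\mathcal M_1$ consist of the assignments on $\mathbf X_{\{1,2\}}$ with marginal $u$ and $Bel(X_1=a)=0<Pl(X_1=a)$. Let $\mathcal M_2$ consist of the assignments on $\mathbf X_{\{2,3\}}$ with marginal $u$.

Call a continuous map $\varphi:\mathcal M_1\to\mathbb R^d$ a *sufficient message* if $\varphi(m_1)$ and $m_2$ determine $(\delta_{\{a\}}\oplus(m_1\triangleright m_2))^{\downarrow\{3\}}$ for all $m_1\in\mathcal M_1$ and $m_2\in\mathcal M_2$.

**Theorem 4** (Optimal message size). *The least dimension of a sufficient message is $3^s-2^s-1$.*

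**Proof.** Let $\Theta$ be the simplex of distributions on pairs $(B,B')$ with $\emptyset\ne B'\subseteq B\subseteq\mathbf X_2$. There are $3^s-2^s$ such pairs, so $\Theta$ has dimension $3^s-2^s-1$.

Let $\theta\in\Theta$ be the distribution $\mu_1^{\downarrow\{2\}}$ of Proposition 5, taken for the product link of $\delta_{\{a\}}$ and conditioned on $B'\ne\emptyset$. It depends continuously on $m_1$. The required marginal is the distribution of $(B'\bowtie D)^{\downarrow\{3\}}$, where $(B,B')\sim\theta$ and $D\sim m_2(\cdot\mid B)$. This proves the upper bound, and the argument applies to any separator with $s$ configurations.

For the lower bound, take any $\theta\in\Theta$ and define

$$m_1^\theta\big((\{a\}\times B')\cup(\{\bar a\}\times B)\big)=\eta\,\theta(B,B'),\qquad m_1^\theta(\{\bar a\}\times B)=\eta\Big(1-\sum_{B'}\theta(B,B')\Big).$$

This assignment has marginal $u$, belief $0$ for $a$, and plausibility $\eta$ for $a$. So it lies in $\mathcal M_1$, and the distribution associated with it above is $\theta$.

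For $\emptyset\neq G\subseteq B_0\subseteq\mathbf X_2$, let $m_2$ give mass $\eta$ to $B\times\{\bar c\}$ for each nonempty $B\ne B_0$, and mass $\eta$ to

$$(G\times\{c\})\cup((B_0\setminus G)\times\{\bar c\}).$$

Then $m_2\in\mathcal M_2$, and the posterior mass of $\{c\}$ is $\sum_{\emptyset\ne B'\subseteq G}\theta(B_0,B')$. By Möbius inversion, these numbers determine $\theta$.

Hence, for a sufficient message $\varphi$, the map $\theta\mapsto\varphi(m_1^\theta)$ is continuous and injective. By Brouwer's invariance of domain, $d\ge\dim\Theta$. □

### 5.2. Models given by lists of focal elements

Suppose now that each $m_k$ and $e_k$ is given as a list of focal elements with rational masses. Each focal element is a list of points; for the evidence, a cylinder over such a list is also allowed. Let $\ell$ be the length of the input, and let $s$ be the largest number of configurations of a separator.

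We use three published results.

- Counting vertex covers of a graph, that is, solutions of a monotone 2-CNF formula, is #P-hard [19].
- Assume the Strong Exponential Time Hypothesis (SETH), including for randomised algorithms. Then for every $\varepsilon>0$ there is $k$ such that Hitting Set on $n$ elements, with sets of size at most $k$, cannot be solved in time $O((2-\varepsilon)^n)$ [4].
- A *DNNF circuit* is an AND/OR circuit over literals in which the inputs of each AND gate depend on disjoint sets of variables. Counting its satisfying assignments has a fully polynomial randomised approximation scheme (FPRAS) [16]; see also [1].

**Theorem 5** (Cost of conditional plausibilities). *Let $m$ be decomposable and given as above.*

1. *For one observation $X_i=a$ of positive plausibility, Dempster's conditional plausibility $Pl(X_j=b\mid X_i=a)$ can be computed exactly in time $2^s\ell^{O(1)}$.*
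2. *This problem is #P-hard, even for chains with two focal elements per clique. Under SETH it cannot be solved in time $(2-\varepsilon)^s\ell^{O(1)}$ for any $\varepsilon>0$.*
3. *If $m\oplus e_1\oplus\dots\oplus e_r$ exists, its plausibility of $X_j=b$ has an FPRAS. That is, it can be estimated within relative error $\varepsilon$, with probability at least $1-\delta$, in time polynomial in $\ell$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** *Part 1.* In Proposition 5, $\mu_1$ has one pair for each focal element of $m_1$. For $k\ge2$, $\mu_k$ is carried by pairs $(A,A\bowtie G)$ with $A$ focal for $m_k$ and $G\subseteq A^{\downarrow S_k}$. There are at most $2^s\ell$ of these, and each step of the recursion makes one pass through them. All masses have a common denominator of polynomial length, namely the product of the denominators of all the numbers $m_1(A)$ and $m_k(A\mid A^{\downarrow S_k})$.

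*Part 2.* Let $Y_1,\dots,Y_t$ be nonempty subsets of $\{1,\dots,n\}$. Take variables $X_0,\dots,X_{n+t}$ with values in $\Omega=\{0,1,\dots,n+1\}$, and cliques $\{k-1,k\}$. Thus $s=n+2$. Let $\Delta$ be the diagonal of $\Omega^2$, $\beta=2^{n+1}$ and $q=\beta^{-(n+1)}$. Define

$$m_v(\Delta\cup\{(0,v)\})=\frac{\beta}{1+\beta},\qquad m_v(\Delta)=\frac1{1+\beta}\qquad(1\le v\le n),$$

$$m_{n+j}\big(\Delta\cup(Y_j\times\{n+1\})\big)=1-q,\qquad m_{n+j}(\Delta)=q\qquad(1\le j\le t).$$

All one-dimensional marginals are vacuous. So the model is decomposable, and the sets $A_k$ are independent.

Observe $X_0=0$, which has plausibility 1. The surviving values of $X_n$ form the set $\{0\}\cup Z$, for $Z\subseteq\{1,\dots,n\}$, with probability $\beta^{|Z|}/(1+\beta)^n$. Let $h(Z)$ be the number of sets $Y_j$ that meet $Z$. Given $Z$, the value $n+1$ of $X_{n+t}$ is excluded with probability $q^{h(Z)}$. Therefore

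$$(1+\beta)^nq^{-t}\big(1-Pl(X_{n+t}=n+1\mid X_0=0)\big)=\sum_Z\beta^{\,|Z|+(n+1)(t-h(Z))}.$$

The sum has fewer than $\beta$ terms, so there are no carries in base $\beta$. For $k\le n$, its digit at $\beta^k$ is the number of $k$-element sets that meet every $Y_j$.

The input has length polynomial in $n+t$. Taking the $Y_j$ to be the edges of a graph gives #P-hardness. Taking distinct sets of bounded size makes $\ell$ polynomial in $n$, and gives the bound under SETH.

*Part 3.* We follow the approach of van Bremen and Meel [20] to probabilistic queries, encoding probabilities by integer counts. With $C$ as in the proof of Theorem 3, the required value is $\pi_b/\pi$. Here $\pi$ is the probability that $C\ne\emptyset$, and $\pi_b$ is the probability that $C$ contains a point with $x_j=b$.

Put $S_1=\emptyset$. For focal elements $A$ of $m_k$ and $E$ of $e_k$, write

$$m_k(A\mid A^{\downarrow S_k})\,e_k(E)=w_k(A,E)/c_k$$

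with positive integers of polynomial length.

Give node $k$ its own block of Boolean variables. The block encodes the index of a pair $(A,E)$ and an integer $z\geq0$, with enough bits to exceed all the $w_k(A,E)$. Let $\psi_{k,A,E}$ say that the index is that of $(A,E)$ and that $z<w_k(A,E)$. This is a short disjunction of conjunctions of literals, one for each position at which $z$ can first fall below $w_k(A,E)$.

For $B$ focal for $m^{\downarrow S_k}$ and $y\in B$, define from the leaves upwards

$$\Phi_{k,B,y}=\bigvee_{(A,E):\,A^{\downarrow S_k}=B}\ \ \bigvee_{x\in A\cap E:\ x^{\downarrow S_k}=y}\Big(\psi_{k,A,E}\wedge\bigwedge_{l:\,p(l)=k}\Phi_{l,\,A^{\downarrow S_l},\,x^{\downarrow S_l}}\Big).$$

Different subtrees use disjoint blocks, so this is a DNNF circuit of polynomial size.

By induction, $\Phi_{k,B,y}$ holds exactly when the following three conditions are met in the subtree of $k$:

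- every block encodes a pair $(A_l,E_l)$ and an integer below $w_l(A_l,E_l)$;
- the sets $A_l$ agree on the separators, and $A_k^{\downarrow S_k}=B$;
- the join of the sets $A_l\cap E_l$ contains a point that extends $y$.

Hence the circuit at the root has exactly $\pi\prod_kc_k$ satisfying assignments. Adding the restriction $x_j=b$ at one clique containing $j$ gives a circuit with $\pi_b\prod_kc_k$ satisfying assignments. Approximating both counts by [16] and dividing gives the result. □

## 6. Conclusions

Controlled associativity has been strengthened in two directions. Theorem 1 replaces its sufficient condition by a necessary and sufficient one, with no assumption on the index sets. Theorem 2 keeps the inclusion $K_2\supseteq K_1\cap K_3$ and extends the law to marked assignments, where positive plausibility is enough. Proposition 4 explains why the second extension leaves the class of ordinary basic assignments.

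As a result, Dempster's conditionals of a decomposable model can be computed locally whenever they exist and each piece of evidence lies within a clique. For one observation, the size of the messages is optimal among continuous one-way messages. For models given by lists, the factor $2^s$ in the running time has the optimal base under SETH. We do not know whether the factor $3^{n_k}$ of Theorem 3, for evidence in many cliques, can be reduced.

## References

[1] M. Arenas, L.A. Croquevielle, R. Jayaram, C. Riveros, When is approximate counting for conjunctive queries tractable?, in: Proc. STOC 2021; arXiv:2005.10029.

[2] C. Beeri, R. Fagin, D. Maier, M. Yannakakis, On the desirability of acyclic database schemes, J. ACM 30 (1983) 479–513.

[3] S. Cohen, B. Kimelfeld, Y. Sagiv, Running tree automata on probabilistic XML, in: Proc. PODS 2009.

[4] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström, On problems as hard as CNF-SAT, ACM Trans. Algorithms 12 (3) (2016), Article 41.

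[5] A.P. Dempster, Upper and lower probabilities induced by a multivalued mapping, Ann. Math. Stat. 38 (1967) 325–339.

[6] H. Ichihashi, H. Tanaka, Jeffrey-like rules of conditioning for the Dempster–Shafer theory of evidence, Int. J. Approx. Reason. 3 (1989) 143–156.

[7] R. Jiroušek, Foundations of compositional model theory, Int. J. Gen. Syst. 40 (2011) 623–678.

[8] R. Jiroušek, Local computations in Dempster–Shafer theory of evidence, Int. J. Approx. Reason. 53 (2012) 1155–1167.

[9] R. Jiroušek, V. Kratochvíl, P.P. Shenoy, Two composition operators for belief functions revisited, in: Proc. WUPES 2022.

[10] R. Jiroušek, P.P. Shenoy, Conditioning in decomposable compositional models in valuation-based systems, in: Proc. IPMU 2012.

[11] R. Jiroušek, P.P. Shenoy, Compositional models in valuation-based systems, Int. J. Approx. Reason. 55 (2014) 277–293.

[12] R. Jiroušek, J. Vejnarová, M. Daniel, Compositional models of belief functions, in: Proc. ISIPTA 2007, pp. 243–252.

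[13] R. Kennes, P. Smets, Computational aspects of the Möbius transformation, in: Proc. UAI 1990.

[14] S.L. Lauritzen, D.J. Spiegelhalter, Local computations with probabilities on graphical structures and their application to expert systems, J. Roy. Stat. Soc. Ser. B 50 (1988) 157–224.

[15] F.M. Malvestuto, Equivalence of compositional expressions and independence relations in compositional models, Kybernetika 50 (2014) 322–362.

[16] K.S. Meel, A. de Colnet, #CFG and #DNNF admit FPRAS, in: Proc. SODA 2026; arXiv:2406.18224, Theorem 2.

[17] G. Shafer, A Mathematical Theory of Evidence, Princeton University Press, 1976.

[18] P.P. Shenoy, G. Shafer, Axioms for probability and belief-function propagation, in: Uncertainty in Artificial Intelligence, vol. 4, North-Holland, 1990.

[19] L.G. Valiant, The complexity of enumeration and reliability problems, SIAM J. Comput. 8 (1979) 410–421.

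[20] T. van Bremen, K.S. Meel, Probabilistic query evaluation: the combined FPRAS landscape, in: Proc. PODS 2023.

[21] J. Vejnarová, A comparison of evidential networks and compositional models, Kybernetika 50 (2014) 246–267.

[22] M. Yannakakis, Algorithms for acyclic database schemes, in: Proc. VLDB 1981, pp. 82–94.
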